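# Coordinated Transaction Scheduling Among Many Areas: How Much Liquidity Guarantees Efficiency?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordinated Transaction Scheduling (CTS) game of Ndrio, Bose, Tong and Guo, a two-area market without fees is efficient once any single bidder is dispensable. We determine how far this guarantee extends to $n$ areas when bidders trade on several interfaces. We keep the same offer format, and assume exact forecasts and no fees or transfer limits.

If any $n-1$ bidders are dispensable, the pure Nash equilibrium is unique and efficient. This is tight up to an additive constant: $n-8$ dispensable bidders do not suffice, even with affine prices. With $2k+5$ areas, an equilibrium can lose almost all gains from trade although every interface can spare its $k$ largest bidders. That equilibrium uses negative awards, which the offer format permits. With affine prices and the same liquidity, equilibria without negative awards lose at most a fraction $(4k-1)^{-2}$, but they can still be inefficient with $60k$ areas.

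## 1 Introduction

Neighboring system operators (SOs) in the US often schedule the power flow between their areas through CTS. Virtual bidders offer to move power across an interface, and the SOs clear these offers against the price spread. The benchmark is Tie Optimization (TO), the schedule that minimizes total dispatch cost. CTS relies on competition to reach that benchmark, so it matters how much competition is enough.

Ndrio et al. (2020) answer this question for two areas, using the scalar-parameterized offers of Johari and Tsitsiklis (2011) and Xu et al. (2016). With an affine spread and no fees, their equilibrium coincides with TO when the budgets of all bidders but the largest cover the TO schedule. In their intermediate liquidity regime, it retains at least $3/4$ of the gains from trade. A grid, however, has many areas, and a trader can hold positions on several interfaces. Her bid on one interface then changes her earnings on the others.

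Scheduling over several interfaces has been studied as a clearing problem by Ji and Tong (2016) and Guo et al. (2017). Lin and Bitar (2017) and Xiao et al. (2023) bound the efficiency loss of scalar-parameterized offers in transmission networks with inelastic demand. Lin and Bitar assume that no supplier is pivotal and that each supplier is located at one node. They leave ownership across nodes to future work. Cardell et al. (1997) show that such ownership creates new strategic opportunities in Cournot models. In trading-post games, Amir et al. (1990) and Koutsougeras (1999) show that price disparities can survive in equilibrium. To our knowledge, no earlier result says how many bidders must be dispensable for efficiency on a network.

We describe the mechanism in Section 2 and the game in Section 3. Sections 4 and 5 contain four findings.

- First, CTS among $n$ areas is efficient if any $n-1$ bidders are dispensable. This needs neither concavity nor differentiability of the price curves.
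- Second, $n-1$ cannot be lowered to $n-8$. Hence no pivotal-supplier screen that removes a fixed number of bidders certifies efficiency on all networks.
- Third, efficiency can be arbitrarily close to zero when every interface can spare about $n/2$ of its largest bidders. The guarantee of $3/4$ therefore has no positive counterpart for general networks.
- Fourth, with affine prices, this collapse requires negative awards. Excluding them bounds the loss independently of the network, but exact efficiency still requires a number of dispensable bidders linear in $n$.

The Appendix contains the proofs.

## 2 The CTS Mechanism on a Network

There are $n\ge2$ areas, each with one trading location. They are joined by a set $E$ of interfaces. Each interface $e=uv$ has a designated direction of trade, from $u$ to $v$. The resulting directed graph is connected and has no directed cycle. As in the two-area analysis, we leave out transfer limits and physical loop flows. Forecasts are exact and there are no fees.

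Let $A$ be the incidence matrix, so that $(A\lambda)_{uv}=\lambda_v-\lambda_u$. A schedule $Q\in\mathbb R^E$ produces net imports $A^\top Q$. The price in area $v$ is $\lambda_v=\mathcal P_v((A^\top Q)_v)$, and the spreads are $p=A\lambda$. Inequalities between vectors are entrywise.

**Assumption 1.** Each $\mathcal P_v:\mathbb R\to\mathbb R$ is continuous, strictly decreasing and onto.

The gains from trade are
$$\mathcal W(Q)=\sum_v\int_0^{(A^\top Q)_v}\mathcal P_v(q)\,dq .$$
This function is concave, with gradient $p$. A *TO schedule* is a schedule $Q^\star\ge0$ at which all spreads vanish. It maximizes $\mathcal W$. We assume that one exists and that $\mathcal W(Q^\star)>0$. The *efficiency* of $Q$ is $\eta=\mathcal W(Q)/\mathcal W(Q^\star)$.

A market is *affine* if $\mathcal P_v(q)=\alpha_v-q/d_v$ with $d_v>0$. Write $D=\operatorname{diag}(d)$. A common shift of all prices changes nothing, so we normalize $d^\top\alpha=0$. The common price under TO is then zero, and
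$$A^\top Q=D(\alpha-\lambda),\qquad A^\top Q^\star=D\alpha,\qquad \eta=1-\frac{\lambda^\top D\lambda}{\alpha^\top D\alpha}.\tag{1}$$

## 3 Modeling the Multi-Area CTS Market as a Game

There are finitely many bidders. Bidder $i$ has fixed budgets $B_i\in\mathbb R_+^E$ and chooses bids $\theta_i\in\mathbb R_+^E$. On each interface she uses the transport offer of Ndrio et al. (2020): at a spread $p_e>0$, her award is
$$x_{ie}=B_{ie}-\theta_{ie}/p_e .$$
We say that she *withholds* $\theta_{ie}/p_e$. The format allows $x_{ie}<0$, which we call a *counterflow award*.

Let $S=\sum_iB_i$, and let $w$ be the vector of total withheld quantities. The market clears when the offer stack meets the spread on every interface:
$$Q=S-w,\quad \lambda_v=\mathcal P_v((A^\top Q)_v),\quad p=A\lambda\ge0,\quad w\ge0,\quad p_ew_e=\sum_i\theta_{ie}.\tag{2}$$
These conditions always have a solution, and the prices are unique (Appendix A). The payoff of bidder $i$ is her revenue,
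$$\pi_i(\theta)=B_i^\top p-\mathbf 1^\top\theta_i .$$
For $n=2$, this is the game of Ndrio et al. without fees.

By *equilibrium* we mean a pure Nash equilibrium. All results also hold if a bidder may bid only where her budget is positive. Our efficiency guarantees use only deviations of that kind, and the equilibria we construct respect the restriction.

**Definition.** Let $k\ge1$ be an integer.

- The market is *$k$-liquid* if, for every set $J$ of at most $k$ bidders, some TO schedule satisfies $Q^\star\le\sum_{i\notin J}B_i$.
- It is *strongly $k$-liquid* if one TO schedule works for all such $J$. Equivalently, on every interface $e$, the spare liquidity $S_e-Q^\star_e$ is at least the sum of the $k$ largest budgets on $e$.

For two areas and $k=1$, both notions are the high liquidity condition of Ndrio et al.

## 4 Impact of Liquidity in Multi-Area CTS Markets

We begin with the liquidity that guarantees efficiency.

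**Theorem 1 (Sufficient liquidity).** *Let Assumption 1 hold. In either of the following cases, $\theta=0$ is the unique equilibrium and $\eta=1$.*

*(i) The market is $(n-1)$-liquid.*

*(ii) The market is strongly $1$-liquid, and each bidder's budget and bids are confined to a single interface.*

Part (ii) shows that a network alone does no harm. The dependence on $n$ comes from portfolios.

To prove part (i), we treat the slopes of the offers as conductances of an electrical network. Each bidder controls a share of that network, measured by an eigenvalue $\ell_i\in[0,1]$. In equilibrium, her total bid is at most $\ell_i$ times the value of her portfolio. The shares sum to at most $n-1$, by the trace argument behind Foster's (1949) identity for effective resistances.

One might expect a better argument to replace $n-1$ by a constant. The next result shows that almost no improvement is possible.

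**Theorem 2 (Necessary liquidity).** *For every $k\ge1$, there are two affine markets with $k+8$ areas such that:*

*(i) the first is $k$-liquid and has an equilibrium with $\eta<1$ and no counterflow awards;*

*(ii) the second is strongly $k$-liquid and has an equilibrium with $\eta<1$.*

Thus, for $n\ge9$, the least $k$ that guarantees efficiency of every equilibrium in every $n$-area market satisfies
$$n-7\le k\le n-1 .$$
This holds for both notions of liquidity, and whether or not prices are required to be affine. We do not determine the exact value within this range.

The idea of the construction is as follows. A bidder who trades from $a$ to $b$ places her positive bid on a side interface, which leads to an area with a steep price curve. Her rivals then see almost none of the slope of her offer, so she has in effect committed to a quantity. Each side area supports one such commitment. A fixed number of further areas ensures that no small group of bidders is needed to serve the side areas.

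Every $1$-liquid market also has the efficient equilibrium $\theta=0$ (Appendix A). Our examples therefore concern the worst equilibrium. They limit what liquidity can guarantee, and they do not predict which equilibrium bidders will learn.

## 5 Impact of Counterflow Awards

Theorem 2 does not address the size of the loss. With roughly twice as many areas, the loss can be almost total.

**Theorem 3 (Collapse of trade).** *For every $k\ge1$ and $\eta_0>0$, there is a strongly $k$-liquid affine market with $2k+5$ areas that has an equilibrium with $\eta<\eta_0$. This equilibrium has counterflow awards.*

With seven areas, every interface can therefore be highly liquid in the sense of Ndrio et al. while almost all gains from trade are lost.

In the example, useful trade must cross two interfaces in series. Each has $k+1$ bidders, any one of whom could carry the whole TO schedule on it. In equilibrium, each of these bidders schedules power around a triangle and delivers almost nothing. Neither group gains from offering more, because the other group's net supply barely responds to prices. This resembles the coordination failure among sellers of complements (see Chawla and Roughgarden 2008), but here no seller is pivotal.

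Counterflow awards are essential to the collapse.

**Proposition 1.** *In a strongly $k$-liquid affine market on any network, every equilibrium without counterflow awards satisfies*
$$\eta\ge1-\frac1{(4k-1)^2}.$$

This suggests *truncating* the offers, so that the award is $\max\{0,B_{ie}-\theta_{ie}/p_e\}$ when $p_e>0$. A truncated offer receives any award in $[0,B_{ie}]$ when $p_e=\theta_{ie}=0$, and zero in all other cases with $p_e\le0$. The schedule is the sum of the awards, and the payoff is $p^\top x_i$.

Even with strong liquidity and truncated offers, exact efficiency requires a number of dispensable bidders at least linear in $n$.

**Theorem 4 (Positive awards).** *For every $k\ge1$, there is a strongly $k$-liquid affine market with $60k$ areas that has an equilibrium with $\eta<1$ in which every bidder has a positive award on every interface. The same bids form an equilibrium when offers are truncated.*

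We have not optimized the constant $60$.

## Appendix A. Proof of Theorem 1

**Clearing prices.** Put $\Theta_e=\sum_i\theta_{ie}$. On the cone $A\lambda\ge0$, define
$$\Phi_\theta(\lambda)=-\sum_v\int_0^{\lambda_v}\mathcal P_v^{-1}(q)\,dq+S^\top A\lambda-\sum_{e:\Theta_e>0}\Theta_e\log(A\lambda)_e .$$
This function is strictly convex and lower semicontinuous. It grows superlinearly by Assumption 1. Since the graph has no directed cycle, it is finite at some point with $A\lambda>0$. It therefore has a unique minimizer. Its optimality conditions are exactly (2), where $w_e$ is the multiplier of the constraint $p_e\ge0$ when $\Theta_e=0$.

Set $g_e=w_e/p_e$ if $p_e>0$, and $g_e=0$ otherwise. Let $G=\operatorname{diag}(g)$.

**Lemma 1.** *Let $\theta$ be an equilibrium. Let $y\ge0$ be a nonzero vector supported on $\{e:\theta_{ie}>0\}$, and put $U=y^\top p>0$. Suppose that $\ell>0$ satisfies*
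$$(y^\top A\xi)^2\le \ell\,U\,\xi^\top A^\top GA\xi\qquad\text{for all }\xi\in\mathbb R^n.\tag{3}$$
*Then $U\le\ell\,B_i^\top p$.*

*Proof.* Let $z=B_i-2y/\ell$, and let bidder $i$ deviate to $\theta'_{ie}=\theta_{ie}+tp_ez_e$. These bids are nonnegative for small $t>0$. Primes denote the new outcome, and $\delta=p'-p$.

On any sufficiently small closed ball around $\lambda$, the perturbation $\Phi_{\theta'}-\Phi_\theta$ tends to zero uniformly as $t\to0$. The minimum of $\Phi_\theta$ on the boundary of the ball exceeds its value at the center. By convexity, $\lambda'$ lies in the ball for small $t$. Hence $p'\to p$.

Since each $\mathcal P_v$ is decreasing,
$$\delta^\top(w'-w)=-(\lambda'-\lambda)^\top A^\top(Q'-Q)\ge0.\tag{4}$$
Fix $\epsilon\in(0,1)$. If $p_e>0$, then $w'_e=(w_e+tz_e)p_e/p'_e$. Moreover, $z_e\ge0$ whenever $w_e=0$. For small $t$, we thus have
$$\delta_e(w'_e-w_e)=tz_e\delta_e-\frac{w_e+tz_e}{p'_e}\delta_e^2\le tz_e\delta_e-(1-\epsilon)g_e\delta_e^2 .$$
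If $p_e=0$, then $p'_ew'_e=0$, so the left side is $-p'_ew_e\le0$. The right side is $tB_{ie}p'_e\ge0$, so the inequality holds in this case too.

Sum over $e$ and apply (4) and (3). With $X=y^\top\delta$,
$$tB_i^\top\delta\ge\frac{2t}{\ell}X+\frac{1-\epsilon}{\ell U}X^2\ge-\frac{t^2U}{(1-\epsilon)\ell}.$$
The gain from the deviation is $B_i^\top\delta-t(B_i^\top p-2U/\ell)$, and it is at most zero. Therefore
$$B_i^\top p\ge\Big(2-\frac1{1-\epsilon}\Big)\frac U\ell .$$
Let $\epsilon\to0$. ∎

Let $y$ agree with $w$ where $\theta_{ie}>0$ and vanish elsewhere. The Cauchy–Schwarz inequality gives (3) with $\ell=1$. Hence, in every equilibrium,
$$\sum_{e:\theta_{ie}>0}p_ew_e\le B_i^\top p .\tag{5}$$
We also use the following consequence of concavity. For every schedule $Q$ and TO schedule $Q^\star$,
$$p^\top(Q-Q^\star)\le\mathcal W(Q)-\mathcal W(Q^\star)\le0.\tag{6}$$

**Zero bids form an equilibrium in every $1$-liquid market.** At $\theta=0$, a TO schedule with $Q^\star\le S$ solves (2), and all payoffs are zero. Choose a TO schedule with $Q^\star\le S-B_i$. If $i$ alone deviates, she earns
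$$p^\top(B_i-w)=p^\top(Q-S+B_i)\le p^\top(Q-Q^\star)\le0 .$$

**Uniqueness.** Let $\theta$ be an equilibrium. It suffices to find a TO schedule with $p^\top Q\ge p^\top Q^\star$. By (6), $Q$ then maximizes $\mathcal W$. This gives $p=0$, and (2) gives $\theta=0$.

*Case (i).* Let $G_i$ be diagonal, with entries $\theta_{ie}/p_e^2$ where $p_e>0$ and zero elsewhere. Put $L_i=A^\top G_iA$ and $L_0=\sum_iL_i=A^\top GA$. Let $R$ be the square root of the pseudoinverse of $L_0$, and let $\ell_i$ be the largest eigenvalue of $RL_iR$.

The matrices $RL_iR$ are positive semidefinite. They sum to the orthogonal projection onto the range of $L_0$, which has rank at most $n-1$. Consequently,
$$L_i\preceq\ell_iL_0,\qquad 0\le\ell_i\le1,\qquad\sum_i\ell_i\le\sum_i\operatorname{tr}(RL_iR)\le n-1 .$$

For a bidder with $\theta_i\ne0$, set $y_e=\theta_{ie}/p_e$ where $p_e>0$, and $y_e=0$ elsewhere. Then $U=\mathbf 1^\top\theta_i$, and Cauchy–Schwarz gives
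$$(y^\top A\xi)^2\le U\,\xi^\top L_i\xi\le\ell_iU\,\xi^\top L_0\xi .$$
Lemma 1 yields $\mathbf 1^\top\theta_i\le\ell_iB_i^\top p$. This also holds when $\theta_i=0$.

Let $J$ consist of $n-1$ bidders with the largest values of $B_i^\top p$. Then
$$p^\top w=\sum_i\mathbf 1^\top\theta_i\le\sum_i\ell_iB_i^\top p\le\sum_{i\in J}B_i^\top p .$$
Thus $p^\top Q\ge p^\top\sum_{i\notin J}B_i\ge p^\top Q^\star$, where $Q^\star$ is a TO schedule available without $J$.

*Case (ii).* Let $Q^\star$ witness strong $1$-liquidity, and suppose $p_e>0$. If nobody bids a positive amount on $e$, then $w_e=0$. If $i$ does, then (5) gives $w_e\le B_{ie}$. Either way, $Q_e\ge Q^\star_e$. ∎

## Appendix B. Proof of Theorem 2

All three constructions use the following lemma. It verifies an equilibrium against all deviations through linear conditions.

**Lemma 2.** *Fix a network, $d>0$, $w\ge0$, and prices $\lambda$ with $d^\top\lambda=0$ and $p=A\lambda>0$. Put $G=\operatorname{diag}(w_e/p_e)$ and $L=D+A^\top GA$. Let the bidders have budgets $B_i\ge0$ and withheld quantities $w_i\ge0$, with $\sum_iw_i=w$. Suppose that each bidder has a vector $\psi_i$ with*
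$$L\psi_i=A^\top B_i,\qquad A\psi_i\le p,\qquad (A\psi_i)_e=p_e\ \text{ whenever }w_{ie}>0.\tag{7}$$
*In the affine market with*
$$\alpha=\lambda+D^{-1}A^\top(S-w),\tag{8}$$
*the bids $\theta_{ie}=p_ew_{ie}$ form an equilibrium with prices $\lambda$. A nonnegative schedule $S-s$ is a TO schedule if and only if*
$$A^\top s=A^\top w-D\lambda .\tag{9}$$

*Proof.* Conditions (2) and (9) follow from (1) and (8). Let bidder $i$ deviate, and put
$$\xi=\lambda'-\lambda,\quad \delta=A\xi,\quad \omega=w'-w,\quad \sigma_e=\frac{(A\psi_i)_e}{p_e},\quad r_e=p_ew'_e+w_ep'_e-2p_ew_e .$$
By (1), $D\xi=A^\top\omega$. Hence $\delta^\top\omega=\xi^\top D\xi$, and
$$B_i^\top\delta=\psi_i^\top L\xi=(A\psi_i)^\top(\omega+G\delta)=\sum_e\sigma_er_e .$$
Her total bid changes by $p'^\top w'-p^\top w=\sum_er_e+\delta^\top\omega$. Her gain is therefore
$$-\sum_e(1-\sigma_e)r_e-\xi^\top D\xi .\tag{10}$$
We have $\sigma_e\le1$. If $\sigma_e<1$, then $\theta_{ie}=0$, so $p'_ew'_e\ge p_ew_e$. In that case,
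$$r_e\ge2\sqrt{p_ew_e\,p'_ew'_e}-2p_ew_e\ge0 .$$
So (10) is nonpositive. ∎

These equilibria have $\eta<1$, because their spreads are nonzero. We use three further conventions.

- To *center* a vector $\phi$ is to subtract the constant $c=d^\top\phi/d^\top\mathbf 1$ from each entry. This leaves $A\phi$ unchanged and makes the entries of $L(\phi-c\mathbf 1)$ sum to zero.
- A bidder *owns* the interfaces on which she withholds a positive amount.
- A *fringe* is a budget vector divided equally among many bidders who bid zero. Since $p>0$ and $L$ is invertible, these bidders satisfy (7) once they are numerous enough.

**The network.** Let $m=k+1$, and let $M$ be a large integer. Constants in $O(\cdot)$ depend only on $k$. The $k+8$ areas are $a,b,b',h,u,u',z$ and $v_1,\dots,v_m$. Set $d_a=M^4$, $d_b=d_{b'}=2M^2$, and $d=1$ elsewhere. The interfaces are as follows, for $j=1,\dots,m$.

| Interface | $ab,ab'$ | $au,au'$ | $uh,u'h$ | $bv_j,b'v_j$ | $v_jz$ | $av_j$ | $bh,b'h$ | $uz,u'z$ |
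|---|---|---|---|---|---|---|---|---|
| $p_e$ | 9 | 12 | 1 | 1 | 8 | 10 | 4 | 6 |
| $w_e$ | 0 | 0 | 0 | 0 | 0 | $M^3$ | $M^2$ | $M$ |

The prices $\lambda$ and the vectors $\psi$ are obtained by centering the rows below. The last column refers to all $l\ne j$.

| | $a$ | $b$ | $b'$ | $h$ | $u$ | $u'$ | $z$ | $v_j$ | $v_l$ |
|---|---|---|---|---|---|---|---|---|---|
| Prices | 0 | 9 | 9 | 13 | 12 | 12 | 18 | 10 | 10 |
| Owner of $av_j$ | 0 | 9 | 9 | 9 | 8 | 8 | 8 | 10 | 0 |
| Owner of $bh$ | 0 | 1 | 9 | 5 | 5 | 5 | 5 | 0 | 0 |
| Owner of $uz$ | 0 | $1/M$ | $1/M$ | $3/M$ | 0 | 12 | 6 | 0 | 0 |

The owners of $b'h$ and $u'z$ are obtained by exchanging primed and unprimed areas. Comparing the two tables shows that $A\psi\le p$ for each owner, with equality on the owned interface.

**Budgets.** Each row has a centering constant $c$ with $0<c=O(M^{-2})$. The entries of $L\psi$ outside $a$ are:

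| Area | Owner of $av_j$ | Owner of $bh$ | Owner of $uz$ |
|---|---|---|---|
| $b$ | $18M^2-O(1)$ | $M^2-O(1)$ | $3M/2-O(1)$ |
| $b'$ | $18M^2-O(1)$ | $19M^2-O(1)$ | $3M/2-O(1)$ |
| $h$ | $9-c$ | $5-c$ | $M+3/M-c$ |
| $u$ | $8-c$ | $5-c$ | $-M-c$ |
| $u'$ | $8-c$ | $5-c$ | $M+12-c$ |
| $z$ | $8-c$ | $5-c$ | $6-c$ |
| $v_j$ | $M^3+10-c$ | $-c$ | $-c$ |
| $v_l$ | $-c$ | $-c$ | $-c$ |

We need a flow $B\ge0$ with these net imports. Every area among $v_1,\dots,v_m$ whose entry is $-c$ sends $c$ to $z$. For the owner of $uz$, area $u$ also sends $M+c$ to $h$. For large $M$, the imports still required outside $a$ are nonnegative. Supply them along the paths
$$ab,\quad ab',\quad au,\quad au',\quad av_j,\quad abh,\quad auz .\tag{11}$$
This gives (7).

The owner of $av_j$ has budget $M^3+10-c$ on that interface. Apart from this entry, all budgets are $O(M^2)$ on $ab,ab'$, are $O(M)$ on $au,au',uh,u'h$, and are $O(1)$ elsewhere. Each other owner has budget at least $4$ on the interface she owns.

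Take one owner of each $av_j$, and $M^2$ identical owners of each of $bh,b'h,uz,u'z$. Owners share $w_e$ equally, so nobody withholds more than her budget. Add a fringe with total budget $M^4$ on every interface and individual budgets at most $1$. This is the first market. Lemma 2 gives an inefficient equilibrium without counterflow awards.

Let $\zeta_j$ be the change of flow that removes $M^3$ from $av_j$ and adds $M^3/2$ along each of the paths $abv_j$ and $ab'v_j$. The second market is obtained by adding $\zeta_j$ to the budget of the owner of $av_j$, for every $j$. Budgets remain nonnegative and $A^\top\zeta_j=0$. Thus (7) and $\alpha$ are unchanged, and the same bids form an equilibrium.

**Liquidity of the second market.** Construct $s$ from $w+\sum_j\zeta_j$ in three steps.

1. Move $M^{3/2}$ from the path $abh$ to $auh$, and the same amount from $ab'h$ to $au'h$.
2. For each $j$, move $M^{1/2}$ from the path $auz$ to each of $av_jz$, $abv_jz$ and $ab'v_jz$.
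3. Subtract the flow that delivers $D\lambda$ from $a$ along the paths (11). It is $O(M^2)$ on $ab,ab'$ and $O(1)$ elsewhere.

The first two steps preserve net imports, so (9) holds. We obtain the following bounds.

| Interface | $s_e$ is at least | The $k$ largest budgets sum to at most |
|---|---|---|
| $ab,ab'$ | $(k+1)M^3/2-O(M^2)$ | $kM^3/2+O(M^2)$ |
| $bv_j,b'v_j$ | $M^3/2+M^{1/2}$ | $M^3/2+O(1)$ |
| $av_j,v_jz$ | $M^{1/2}-O(1)$ | $O(1)$ |
| $au,au',uh,u'h$ | $M^{3/2}-O(M^{1/2})$ | $O(M)$ |
| $bh,b'h$ | $M^2-O(M^{3/2})$ | $O(1)$ |
| $uz,u'z$ | $M-O(M^{1/2})$ | $O(1)$ |

For large $M$, the middle column exceeds the last in every row. Every entry of $Q^\star=S-s$ is at least $M^4-O(M^3)>0$. The second market is therefore strongly $k$-liquid.

**Liquidity of the first market.** Let $|J|\le k$. Subtract from $Q^\star$ every $\zeta_j$ whose owner is not in $J$. The result is nonnegative and has the same net imports, so it is a TO schedule. It is bounded by the total budget outside $J$ in the first market. That market is therefore $k$-liquid. ∎

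## Appendix C. Proof of Theorem 3

**The network.** Let $m=k+1$, and let $\epsilon>0$ be small. Constants in $O(\cdot)$ depend only on $k$. The $2k+5$ areas are $a,h,b$ and $u_j,v_j$ for $j=1,\dots,m$. Set $d_a=d_b=1$, and $d=\epsilon^2$ elsewhere. The prices are
$$\lambda_a=-1,\quad\lambda_{u_j}=-1+\epsilon,\quad\lambda_h=0,\quad\lambda_{v_j}=1-\epsilon,\quad\lambda_b=1 .$$
The interfaces are:

- $ah$ and $hb$, with $w_e=0$;
- the four interfaces of each path $a\,u_j\,h\,v_j\,b$, with $w_e=0$;
- $av_j$ and $u_jb$ for each $j$, with $w_e=3$.

These data are invariant under the reflection that exchanges $a$ with $b$ and $u_j$ with $v_j$, reverses all interfaces, and negates prices.

**Bidders.** The interface $av_j$ has one owner. Her vector $\psi$ is obtained by centering
$$\phi_a=0,\quad\phi_{u_l}=\epsilon\ \ (\text{all }l),\quad\phi_h=1,\quad\phi_{v_j}=2-\epsilon,\quad\phi_{v_l}=0\ \ (l\ne j),\quad\phi_b=\epsilon .$$
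We have $(A\phi)_e=p_e$ on $av_j$, $ah$ and $hv_j$, on all $au_l$ and $u_lh$, and on $v_lb$ for $l\ne j$. On all other interfaces, $(A\phi)_e\le0$. On every interface with $w_e=3$ other than $av_j$, we have $(A\phi)_e=0$. Writing $\mathbf 1_e$ for a unit vector, we get
$$L\psi=D\psi+3A^\top\mathbf 1_{av_j}.$$

The centering constant is $c=\epsilon/2+O(\epsilon^2)$. So $D\psi$ is negative only at $a$ and at the areas $v_l$ with $l\ne j$. Let each such $v_l$ send $\epsilon^2c$ to $b$. The imports still required outside $a$ are nonnegative and can be supplied from $a$ along directed paths. This gives a flow $\rho\ge0$ with $A^\top\rho=D\psi$. The budget
$$B=\rho+\mathbf 1_{av_j}+2(\mathbf 1_{ah}+\mathbf 1_{hv_j})$$
then satisfies (7).

The owner of $u_jb$ is the reflection of this bidder, with $\psi$ negated. Add a fringe of at least $2k$ bidders, with total budget $\epsilon$ on each interface of each path $a\,u_j\,h\,v_j\,b$. Lemma 2 gives an equilibrium. Since $\rho=O(\epsilon)$, each owner has award $-2+O(\epsilon)$ on the interface she owns.

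**Efficiency.** By (8),
$$\alpha=\lambda+\sum_{\text{owners }i}\psi_i+m\epsilon(\mathbf 1_b-\mathbf 1_a).$$
Therefore
$$\alpha_b=-\alpha_a=1+O(\epsilon),\qquad\alpha_h=0,\qquad\alpha_{v_j}=-\alpha_{u_j}=3+O(\epsilon).$$
Both $\alpha^\top D\alpha$ and $\lambda^\top D\lambda$ equal $2+O(\epsilon)$. By (1), $\eta=O(\epsilon)$, which is below $\eta_0$ for small $\epsilon$.

**Liquidity.** Let $Q^\star$ equal $\alpha_b$ on $ah$ and $hb$, equal $\epsilon^2\alpha_{v_j}$ on $u_jh$ and $hv_j$, and vanish elsewhere. Then $Q^\star\ge0$ and $A^\top Q^\star=D\alpha$, so $Q^\star$ is a TO schedule.

Remove any $k$ bidders. Each of $ah$ and $hb$ retains a bidder with budget at least $2\ge\alpha_b$. Each of $u_jh$ and $hv_j$ retains fringe budget at least $\epsilon/2\ge\epsilon^2\alpha_{v_j}$. The market is strongly $k$-liquid. ∎

## Appendix D. Proof of Proposition 1

Let $Q^\star=S-s$ witness strong $k$-liquidity, and put $f=Q^\star-Q=w-s$. Let $N_e$ be the number of bidders with $\theta_{ie}>0$. Summing (5) over bidders gives $\sum_eN_ep_ew_e\le p^\top S$. Hence
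$$p^\top Q\ge\sum_e(N_e-1)p_ew_e .\tag{12}$$

We claim that $(N_e-1)w_e\ge(4k-2)f_e$ whenever $p_e>0$. The left side is nonnegative, since $N_e=0$ forces $w_e=0$. Because there are no counterflow awards, the budgets of the $N_e$ bidders sum to at least $w_e$.

If $N_e\le k$, then $s_e\ge w_e$, so $f_e\le0$. If $N_e>k$, then $s_e\ge kw_e/N_e$, so $f_e\le(1-k/N_e)w_e$. The claim follows because every integer $N$ satisfies
$$N(N-1)-(4k-2)(N-k)=(N-2k)(N-2k+1)\ge0 .$$

The claim and (12) give $p^\top Q^\star=p^\top Q+p^\top f\ge(4k-1)p^\top f$. By (1), this reads
$$\lambda^\top D\alpha\ge(4k-1)\lambda^\top D\lambda .$$
Cauchy–Schwarz yields $\alpha^\top D\alpha\ge(4k-1)^2\lambda^\top D\lambda$, and (1) completes the proof. ∎

## Appendix E. Proof of Theorem 4

**The network.** Let $m=5k$. For each tier $t\in\mathbb Z/3\mathbb Z$ and each $j=1,\dots,m$, take four areas $(u,b,b',v)_{t,j}$, which we call a *diamond*. This gives $60k$ areas. Before centering, the prices in a diamond are $(-1,0,0,1)$, each increased by $j/(10m)$. There are three kinds of interfaces.

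- *Diamond interfaces* are $ub,ub',bv,b'v$ within each diamond. They have $p_e=w_e=1$.
- *Chain interfaces* run from $b_{t,j}$ to $b_{t,j+1}$ for $j<m$, and likewise for $b'$. They have $p_e=1/(10m)$ and $w_e=0$.
- *Links* run from every $u_{t,j}$ to $b_{t+1,1}$ and $b'_{t+1,1}$, and from $b_{t,m}$ and $b'_{t,m}$ to every $v_{t+1,j}$. They have $p_e\ge9/10$ and $w_e=0$.

Let $s^0$ equal $m/2$ on chain interfaces and $1/2$ on all others. Both $s^0$ and $w$ have net imports $(-2,0,0,2)$ in every diamond, so $A^\top s^0=A^\top w$.

**Bidders.** Fix a diamond $(0,j)$. Define $\phi$ as follows.

- In tier $0$, it equals $1$ on earlier diamonds, $(0,1,-1,0)$ on diamond $j$, and $-1$ on later diamonds.
- In every diamond of tier $1$, it equals $-\tfrac13\mathbf 1+(0,0,0,\tfrac1m)$.
- In every diamond of tier $2$, it equals $\tfrac13\mathbf 1+(-\tfrac1m,0,0,\tfrac1m)$.

Then $(A\phi)_e\le0$ on chain interfaces, and $(A\phi)_e\le\frac23+\frac1m<\frac9{10}$ on links. On diamond interfaces, $|(A\phi)_e|\le1$. Thus $A\phi\le p$, with equality on $ub$ and $b'v$ in diamond $(0,j)$.

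Let $F$ be the sum of three shipments.

1. Send $2$ from $b'_{0,j}$ along its chain, and then $2/m$ to each area $v$ of tier $1$.
2. Send $1/m$ from each area $b$ and $b'$ of tier $1$ along its chain. From the end of each chain, send $1/m$ to each area $v$ of tier $2$.
3. Send $2/m$ from each area $u$ of tier $2$ to $b_{0,1}$, and then along the chain to $b_{0,j}$.

The net imports of $F$ are exactly $A^\top GA\phi$. The shipments use disjoint interfaces. They carry at most $2$ on a chain interface and at most $2/m$ on a link. Hence $0\le F\le4s^0/m$.

Put
$$\bar\phi=\Big(1-\frac1m\Big)\phi+\frac\lambda m,\qquad B^0=\Big(1-\frac1m\Big)F+\frac{s^0}m .$$
Then $A\bar\phi\le p$, with equality on the same two interfaces. Since $GA\lambda=w$,
$$A^\top B^0=A^\top GA\bar\phi,\qquad \frac{s^0}m\le B^0<\frac{5s^0}m=\frac{s^0}k .$$

Set $d_v=\gamma$ for all areas, and let $\psi$ be the centered version of $\bar\phi$. The network is connected, so $A^\top$ maps onto the vectors whose entries sum to zero. We can therefore choose $B=B^0+O(\gamma)$ with $A^\top B=L\psi$, and $s=s^0+O(\gamma)$ satisfying (9).

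Varying $j$, rotating the tiers, and exchanging $b$ with $b'$ gives $6m$ types of bidders. Each diamond interface is owned by exactly one type. For small $\gamma>0$, every type satisfies
$$\frac{s^0}{2m}\le B\le\frac sk,\qquad\text{and}\qquad s\le2s^0 .$$

Take $8m$ identical bidders of each type. Each withholds $1/(8m)$ on each of the two interfaces she owns, where her budget is at least $1/(4m)$. All awards are thus positive, and Lemma 2 gives an inefficient equilibrium. Since $S\ge4s^0>s$, the schedule $S-s$ is a TO schedule. Every budget is at most $s/k$, so the market is strongly $k$-liquid.

**Truncated offers.** With truncation, clearing maximizes $\mathcal W$ less the convex bid-in costs $\sum_{i,e}\int_0^{x_{ie}}\theta_{ie}(B_{ie}-q)^{-1}dq$, subject to $0\le x_{ie}\le B_{ie}$. Prices are unique, because $\mathcal W$ is strictly concave in the net imports. Our bids have positive awards, so their outcome is unchanged.

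Let $i$ deviate. Write $w'_l=B_l-x'_l\ge0$ for each bidder $l$, and define
$$K_e=\sum_{l\ne i}(\theta_{le}-p'_ew'_{le}).$$
Every term of this sum is nonnegative. The calculation in Lemma 2 shows that the gain of $i$ equals (10) minus $\sum_eK_e$. It suffices to prove that $(1-\sigma_e)r_e+K_e\ge0$ whenever $\sigma_e<1$.

On chain interfaces and links, $r_e=p_ew'_e\ge0$. On a diamond interface with $\sigma_e<1$, bidder $i$ is not an owner. We also have $\sigma_e\ge-1$ and $r_e=w'_e+p'_e-2$. The $8m$ owners are identical and bid positive amounts, which leaves two cases.

- If their new awards are positive, then $p'_e>0$ and $p'_ew'_e\ge1$. Hence $r_e\ge0$.
- If their new awards are zero, they withhold at least $2$ in total, so $r_e\ge p'_e$. This suffices when $p'_e\ge0$. When $p'_e<0$, we have $K_e\ge2|p'_e|\ge-(1-\sigma_e)r_e$.

No deviation is profitable. ∎
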